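# WELL-POSEDNESS OF SPARSE TOMOGRAPHY WITH LOGARITHMICALLY MANY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet sparsity is a common prior in tomography with few projections. We ask how many projections make this problem well-posed if the number $s$ of non-zero coefficients is bounded, but their scales are not. We consider the Radon transform in $\mathbb R^d$ and a compactly supported orthonormal tensor product wavelet basis, rescaled so that the projections of its elements do not decay with the scale. Almost every choice of more than $(d+1)\log_2(2s)$ directions yields Lipschitz stability on the set of all $s$-sparse expansions, and no choice of at most $(d-1)\lfloor\log_2 s\rfloor$ directions does. In the first case, $\ell^p$-regularization recovers all these expansions for sufficiently small $p>0$. The stability constant and the range of $p$ depend on $s$, the directions and the wavelet, and are not explicit. In contrast, for $C^1$ wavelets in the plane, $\ell^1$-regularization needs a number of directions of exact order $s$. The main tool is an inequality for generic projections of finite sets. It also shows that $m$ generic X-rays distinguish all planar sets of fewer than $2^{m/3-1}$ points, improving the bound $2^{\Omega(m/\log m)}$ of Matoušek, Přívětivý and Škovroň.

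**Key words.** Sparsity, well-posedness class, Radon transform, discrete tomography.

**MSC.** 65J20, 44A12, 42C40, 52C10.

## 1. Introduction

Stability results for sparse regularization are mostly of two types. Those based on source conditions apply to very general operators, but their constants depend on the unknown solution [9]. Those of compressed sensing hold uniformly on the set $X_s$ of $s$-sparse sequences, but typically require a restricted isometry property [4]. In [8], Grasmair characterised the operators for which $X_s$ is a *well-posedness class*, that is, a set on which the operator is a homeomorphism onto its image. His conditions are weaker than restricted isometry, and even admit unbounded operators. He suggested that such weaker assumptions might still make $\ell^0$-regularization equivalent to $\ell^1$-regularization, or at least to $\ell^p$-regularization for some $0<p<1$.

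The examples in [8] are constructed for the purpose, and do not tell how much is gained in an actual inverse problem. A natural test case is tomography with few projections and a wavelet prior (see for instance [15]), where the gain can be measured by the number $m$ of projections. The closest earlier result is due to Alberti, Felisi, Santacesaria and Trapasso [1]. By means of a restricted isometry property, they prove stable recovery of planar images from a number of random projections that is proportional to $s$ up to logarithmic factors. There, a finest scale is fixed in advance, and the required number of projections grows with it.

In this paper no finest scale is prescribed. The main result is Theorem 4.1. For the Radon transform in $\mathbb R^d$ and suitably normalised, compactly supported wavelets, it shows that $X_s$ is a well-posedness class for almost every choice of

$$m>(d+1)\log_2(2s)$$

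directions, and for no choice of $m\le(d-1)\lfloor\log_2s\rfloor$ directions. The difficulty lies entirely in the stability, as one generic projection already determines every finite expansion. The same logarithmic number of projections makes $\ell^p$-regularization exact and uniformly stable on $X_s$ for small $p$. The proof uses compactness and gives no explicit value for the stability constant or for $p$.

The obstructions to stability turn out to be finite sets none of whose points is isolated in any of the projections. Such sets are familiar from discrete tomography. Any $s+1$ X-rays determine a planar set of $s$ points [10, 16]. Matoušek, Přívětivý and Škovroň [13] discovered that generic directions do much better. For the largest number $F(m)$ such that some $m$ X-rays distinguish all planar sets of at most $F(m)$ points, they proved

$$2^{\Omega(m/\log m)}\le F(m)\le O(1.81712^m).$$

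For one-dimensional projections in higher dimensions, a number of directions linear in $s$ is known to be sufficient, and a logarithmic number to be necessary [6]. These are the best bounds known to us. Theorem 3.1 implies that $F(m)=2^{\Theta(m)}$, and that in every dimension the required number of directions has order $d\log(2s)$.

Finally, we treat convex regularization. For $C^1$ wavelets in the plane, $Cs$ evenly spread directions suffice for $\ell^1$-regularization at all scales, with no logarithmic factor, and no choice of directions achieves a better order (Theorem 5.1). In this problem, therefore, the second of Grasmair's suggestions is correct with an exponential gain, while the first one gains at most a constant factor. For point sources, on the other hand, logarithmically many generic projections suffice even for the convex method (Theorem 5.2).

## 2. Sparse tomography

Let $d\ge2$. Let $\varphi$ and $\psi$ be a real, bounded and compactly supported scaling function and wavelet of an orthonormal multiresolution analysis of $L^2(\mathbb R)$, for instance those of Haar or Daubechies [5]. Denote their tensor products by $\psi^\epsilon$, $\epsilon\in\{0,1\}^d$, where $\psi^0=\varphi\otimes\dots\otimes\varphi$. Then $\int\psi^0\neq0$, and each $\psi^\epsilon$ is a finite linear combination of the functions $\psi^0(2\,\cdot-k)$, $k\in\mathbb Z^d$. For $\lambda=(j,k,\epsilon)\in\mathbb Z\times\mathbb Z^d\times\{0,1\}^d$ let

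$$\psi_\lambda:=2^{jd/2}\psi^\epsilon(2^j\cdot-k),\qquad a_\lambda:=2^{j(d-1)/2}\psi_\lambda .$$

The $\psi_\lambda$ with $j=0$, together with those with $j>0$ and $\epsilon\ne0$, form an orthonormal basis of $L^2(\mathbb R^d)$. We denote by $\Lambda$ the set of indices of those basis functions whose support meets the unit ball.

For a unit vector $\theta$, the projection $R_\theta u(r)$ is the integral of $u$ over the hyperplane $\{z:\theta\cdot z=r\}$. We have

$$R_\theta a_\lambda(r)=2^{j/2}(R_\theta\psi^\epsilon)(2^jr-\theta\cdot k).\tag{2.1}$$

Thus $\|R_\theta a_\lambda\|_{L^2}$ is independent of $j$ and $k$. This is the reason for passing from $\psi_\lambda$ to $a_\lambda$. The rescaling does not affect sparsity, and without it even 1-sparse expansions could not be recovered stably. If $d=2$ and $\varphi,\psi\in C^1$, then

$$\Big\|\sum_\lambda x_\lambda a_\lambda\Big\|_{H^{-1/2}}^2\asymp\sum_\lambda x_\lambda^2\tag{2.2}$$

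for finite sums over $\Lambda$ (see [14, Chapter 2]). This is the natural norm for the inversion of the Radon transform with complete data.

Given unit vectors $\Theta=(\theta_1,\dots,\theta_m)$, let $Y:=L^2(\mathbb R)^m$ with the norm $\|y\|^2=\frac1m\sum_c\|y_c\|_{L^2}^2$, and define

$$A\colon\ell^1(\Lambda)\to Y,\qquad Ax:=\Big(\sum_{\lambda\in\Lambda}x_\lambda R_{\theta_c}a_\lambda\Big)_{c=1}^m .$$

By (2.1), there is a constant $M$ such that $\|Ax\|\le M\|x\|_1$. For sequences, $\|x\|$ always denotes the $\ell^2$-norm, and $e^\lambda$ are the unit vectors. As in [8], let $X_s$ be the set of sequences with at most $s$ non-zero entries, and let

$$\sigma_s:=\inf\{\|Ax\|:x\in X_s,\ \|x\|=1\},\qquad \rho_s:=\sup\{\|Ax\|:x\in X_s,\ \|x\|=1\}.$$

**Definition 2.1.** *The set $X_s$, equipped with the $\ell^2$-distance, is a* well-posedness class *for $A$ if $A$ maps it homeomorphically onto $A(X_s)$.*

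The condition $\sigma_s>0$ is necessary for this property. Since $\rho_{2s}\le M\sqrt{2s}$, the condition $\sigma_{2s}>0$ is sufficient. The following example adapts the cube construction of discrete tomography (see [13]) to wavelets.

**Example 2.2.** Let $\Theta$ be arbitrary and $m\le(d-1)l$ with $l\in\mathbb N$. We show that $\sigma_{2^l}=0$.

Divide the directions into $l$ groups of at most $d-1$ elements, and choose $w_i\neq0$ orthogonal to the $i$-th group. After rescaling these vectors, the sums $w_I=\sum_{i\in I}w_i$, $I\subset\{1,\dots,l\}$, are distinct. By Dirichlet's approximation theorem, there are integers $q_\nu\to\infty$ and vectors $k_i^\nu\in\mathbb Z^d$ with $k_i^\nu-q_\nu w_i\to0$. For large $\nu$, the corresponding sums $k_I^\nu$ are distinct as well. Fix $\epsilon\neq0$, choose $j_\nu$ so large that all $(j_\nu,k_I^\nu,\epsilon)$ belong to $\Lambda$, and let

$$x^\nu:=\sum_I(-1)^{|I|}e^{(j_\nu,k_I^\nu,\epsilon)} .$$

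Then $\|x^\nu\|^2=2^l$. If $\tau_r$ denotes translation by $r$, the $c$-th component of $Ax^\nu$ has the same norm as

$$\prod_{i=1}^l\big(\mathrm{Id}-\tau_{\theta_c\cdot k_i^\nu}\big)R_{\theta_c}\psi^\epsilon .$$

For each $c$ there is an $i$ with $\theta_c\cdot k_i^\nu\to0$. Hence $Ax^\nu\to0$.

The positive results concern directions without algebraic relations.

**Definition 2.3.** *The directions $\Theta$ are* generic *if the $m(d-1)$ quotients*

$$t_{c,i}:=\theta_{c,i}/\theta_{c,d},\qquad 1\le c\le m,\quad 1\le i\le d-1,$$

*are defined and algebraically independent over $\mathbb Q$.*

Almost every $\Theta$ is generic, because there are only countably many polynomials with rational coefficients. In particular, generic directions can be found in an arbitrarily narrow cone.

## 3. Projections of finite sets

For a finite set $Z\subset\mathbb R^d$, write $\theta\cdot Z=\{\theta\cdot z:z\in Z\}$ and let

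$$D(Z):=\sum_{c=1}^m\big(|Z|-|\theta_c\cdot Z|\big)$$

be the total number of points that are lost in the projections.

**Theorem 3.1.** *If $\Theta$ is generic, then every finite non-empty set $Z\subset\mathbb R^d$ satisfies*

$$D(Z)\le\frac{d+1}{2}\,|Z|\log_2|Z| .\tag{3.1}$$

The right hand side does not depend on $m$. For $m=(d-1)l$, the set of the sums $w_I$ in Example 2.2 shows that $d+1$ cannot be replaced by a number smaller than $d-1$.

The proof relies on the following form of the well-known halving argument (compare [12]).

**Lemma 3.2.** *Let $|Z|=n$, and let $W_z$, $z\in Z$, be words of equal length, not necessarily distinct. Then there are sets $E(z)$ of positions with $\sum_z|E(z)|\le\frac12n\log_2n$ such that the following hold:*

(a) *If $W_z$ and $W_{z'}$ agree on an initial segment, then $E(z)$ and $E(z')$ contain the same positions of this segment.*

(b) *If $W_z\ne W_{z'}$, then the first position at which they differ belongs to $E(z)\cup E(z')$.*

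*Proof.* For every prefix, select a letter that follows it most frequently among the given words. Let $E(z)$ consist of the positions at which the letter of $W_z$ is not the one selected for the preceding prefix. Then (a) and (b) hold.

We prove the estimate by induction on the length, the case of empty words being trivial. The first letter divides $Z$ into classes of sizes $n_1\ge n_2\ge\dots$. The induction hypothesis, applied in each class, gives

$$\sum_z|E(z)|\le\sum_{i\ge2}n_i+\frac12\sum_{i\geq 1}n_i\log_2n_i .$$

By concavity, the binary entropy function is at least $2t$ at every $t\in[0,1/2]$. Equivalently,

$$2b+a\log_2a+b\log_2b\le(a+b)\log_2(a+b)\qquad\text{for }a\ge b>0 .$$

Joining the classes to the first one, one at a time, we obtain the bound $\frac12n\log_2n$. ∎

*Proof of Theorem 3.1.* Let $n=|Z|$. We will construct sets $B(z)\subset\{1,\dots,m\}$ such that

$$\sum_{z\in Z}|B(z)|\le\frac{d+1}2\,n\log_2n\tag{3.2}$$

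and

$$z\ne z'\ \text{ and }\ \theta_c\cdot z=\theta_c\cdot z'\quad\Longrightarrow\quad c\in B(z)\cup B(z').\tag{3.3}$$

By (3.3), each hyperplane orthogonal to $\theta_c$ then contains at most one $z\in Z$ with $c\notin B(z)$. Therefore $n-|\theta_c\cdot Z|\le|\{z:c\in B(z)\}|$, and (3.1) follows by summing over $c$.

*Step 1: Passage to polynomials.* Let $K\subset\mathbb R$ be the field generated by the numbers $t_{c,i}$, and set $t_{c,d}:=1$. The coordinates of the points of $Z$ span a finite dimensional $K$-subspace of $\mathbb R$. As $K$ is infinite, there is a $K$-linear functional on this subspace that is injective on the finite set of these coordinates. After multiplication by a common denominator, it maps them into the ring generated by $\mathbb Q$ and the $t_{c,i}$. Since $\Theta$ is generic, this is a polynomial ring in $m(d-1)$ variables.

Denote the image of the $i$-th coordinate of $z$ by $P_{z,i}$. Distinct points give distinct tuples $(P_{z,1},\dots,P_{z,d})$, and by $K$-linearity

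$$\theta_c\cdot z=\theta_c\cdot z'\quad\Longrightarrow\quad\sum_{i=1}^dt_{c,i}\,(P_{z,i}-P_{z',i})=0 .\tag{3.4}$$

We regard a monomial as a sequence of $m$ *blocks*, the $c$-th block being the vector of exponents of $t_{c,1},\dots,t_{c,d-1}$. Monomials are ordered lexicographically, with the first block most significant. This order is compatible with multiplication. We say that two distinct monomials *branch at* $c$ if the first block in which they differ is the $c$-th one.

*Step 2: Construction of $B(z)$.* List all monomials that occur in some $P_{z,i}$ in decreasing order. Each $P_{z,i}$ is then represented by the word of its coefficients. For fixed $i$, apply Lemma 3.2 to these $n$ words. We obtain sets $E_i(z)$ of monomials, whose unions $E(z):=\bigcup_iE_i(z)$ satisfy

$$\sum_z|E(z)|\le\frac d2\,n\log_2n .$$

Let $B_1(z)$ be the set of all $c$ at which two elements of $E(z)$ branch. If two elements of a lexicographically ordered list branch at $c$, then so do two consecutive ones. Hence $|B_1(z)|\le|E(z)|$.

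Next we form a new word $W_z$, whose letters are blocks, by writing down the elements of $E(z)$ in decreasing order. Each element contributes $m$ letters. We pad these words to equal length with an additional letter and apply Lemma 3.2 once more, obtaining sets $E'(z)$ of positions. Let $B_2(z)$ consist of those $c\in\{1,\dots,m\}$ that are congruent modulo $m$ to an element of $E'(z)$. Then $\sum_z|B_2(z)|\le\frac12n\log_2n$. Thus $B(z):=B_1(z)\cup B_2(z)$ satisfies (3.2).

*Step 3: Proof of (3.3).* Let $z\neq z'$ and $\theta_c\cdot z=\theta_c\cdot z'$. Assume that $c\notin B_1(z)\cup B_1(z')$. We show that $c\in B_2(z)\cup B_2(z')$.

The polynomials $Q_i:=P_{z,i}-P_{z',i}$ are not all zero. For $Q_i\ne0$, let $\alpha_i$ be its largest monomial. By (3.4), the largest of the monomials $t_{c,i}\alpha_i$ has to cancel, and so it occurs for two different indices $i$ and $l$. Since $t_{c,i}$ and $t_{c,l}$ are different monomials that involve only the $c$-th block, $\alpha_i$ and $\alpha_l$ branch at $c$.

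Call the first $c-1$ blocks of a monomial its *head*, and let $\eta$ be the common head of $\alpha_i$ and $\alpha_l$. Multiplication by $t_{c,1},\dots,t_{c,d}$ does not change heads. By maximality, no monomial of any of $Q_1,\dots,Q_d$ has a head larger than $\eta$. Property (a) therefore shows that $E(z)$ and $E(z')$ have the same elements with head larger than $\eta$. Let $r$ be their number.

By property (b), both $\alpha_i$ and $\alpha_l$ belong to $E(z)\cup E(z')$. Neither of the two sets contains both, because $c\notin B_1(z)\cup B_1(z')$. After exchanging $i$ and $l$ if necessary, we have $\alpha_i\in E(z)$ and $\alpha_l\in E(z')$.

The $(r+1)$-st largest element of $E(z)$ is at least $\alpha_i$, and its head is at most $\eta$. So its head equals $\eta$. As $c\notin B_1(z)$, its $c$-th block is that of $\alpha_i$. In the same way, the $(r+1)$-st largest element of $E(z')$ has head $\eta$, and its $c$-th block is that of $\alpha_l$. Consequently, $W_z$ and $W_{z'}$ differ for the first time at position $rm+c$. By (b), this position lies in $E'(z)\cup E'(z')$, which proves the claim. ∎

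**Corollary 3.3.** *Let $\Theta$ be generic, and let $Z\subset\mathbb R^d$ be finite and non-empty. Assume that for all $z\in Z$ and all $c$ there is $z'\in Z\setminus\{z\}$ with $\theta_c\cdot z'=\theta_c\cdot z$. Then $m\le(d+1)\log_2|Z|$.*

*Proof.* We have $|\theta_c\cdot Z|\le|Z|/2$ for all $c$, and thus $D(Z)\ge m|Z|/2$. ∎

**Remark 3.4.** If two different signed measures, each consisting of at most $s$ atoms, have the same projections, then the support of their difference satisfies the assumption of Corollary 3.3. Thus $m>(d+1)\log_2(2s)$ generic directions distinguish all such measures. For $d=2$ this gives

$$F(m)\ge2^{m/3-1}-1 .$$

Conversely, in Example 2.2 the points $w_I$ with $|I|$ even have the same projections as those with $|I|$ odd. Hence no $m\le(d-1)\lfloor\log_2(2s)\rfloor$ directions distinguish all sets of at most $s$ points.

The use of generic directions goes back to [13], where the problem is reduced to an extremal question on graphs. A similar logarithmic loss, in the unit distance problem for typical norms, was removed in [2] by a different argument.

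## 4. Well-posedness classes

**Theorem 4.1.** *Let $A$ be the operator of Section 2, and let $s\in\mathbb N$.*

(i) *If $\Theta$ is generic and $m>(d+1)\log_2(2s)$, then $\sigma_{2s}>0$. In particular, $X_s$ is a well-posedness class for $A$, and*

$$\|x-\tilde x\|\le\sigma_{2s}^{-1}\|Ax-A\tilde x\|\qquad\text{for all }x,\tilde x\in X_s .$$

(ii) *If $\Theta$ is arbitrary and $m\le(d-1)\lfloor\log_2s\rfloor$, then $X_s$ is not a well-posedness class for $A$.*

*Proof.* Assertion (ii) follows from Example 2.2, which gives $\sigma_s=0$.

For (i), we first observe that

$$R_{\theta_c}f\ne0\qquad\text{for all }c\tag{4.1}$$

whenever $f\neq0$ is a finite linear combination of functions $a_\lambda$. Indeed, by the refinement relations, $f$ is a finite sum $\sum_k\gamma_k\psi^0(2^J\cdot-k)$ for some $J$. The Fourier slice theorem gives

$$\widehat{R_{\theta_c}f}(2^J\tau)=2^{-Jd}\,\widehat{\psi^0}(\tau\theta_c)\sum_k\gamma_ke^{-i\tau\theta_c\cdot k}.$$

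The numbers $\theta_c\cdot k$ are distinct because $\Theta$ is generic, and $\widehat{\psi^0}(0)\ne0$. Thus the right hand side is a product of two entire functions of $\tau$, neither of which vanishes identically.

Now assume that $\sigma_{2s}=0$. Then there are unit vectors

$$x^\nu=\sum_{i=1}^{2s}\xi_i^\nu e^{\lambda_i^\nu},\qquad\lambda_i^\nu=(j_i^\nu,k_i^\nu,\epsilon_i^\nu),$$

with distinct indices $\lambda_1^\nu,\dots,\lambda_{2s}^\nu$, such that $Ax^\nu\to0$. We separate scales and positions as in a profile decomposition [11], passing to subsequences without change of notation.

We may assume that the types $\epsilon_i^\nu=\epsilon_i$ are constant and that $\xi_i^\nu\to\xi_i$, where $\sum_i\xi_i^2=1$. Since $\|Ae^\lambda\|\le M$, we can replace $\xi_i^\nu$ by $\xi_i$ and omit the terms with $\xi_i=0$. We may also assume that each difference $j_i^\nu-j_l^\nu$ is constant or tends to $\pm\infty$. This divides the terms into classes with constant differences of scales. The functions $R_{\theta_c}\psi^\epsilon$ are bounded and integrable, so (2.1) implies

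$$|\langle Ae^{\lambda_i^\nu},Ae^{\lambda_l^\nu}\rangle|\le C\,2^{-|j_i^\nu-j_l^\nu|/2}.$$

The contributions of different classes to $Ax^\nu$ are therefore asymptotically orthogonal, and each of them tends to zero. We keep only one class.

Write $j_i^\nu=j^\nu+b_i$, where $j^\nu$ is the smallest scale in the class and the $b_i\ge0$ are constant. Write further $k_i^\nu=2^{b_i}z_i^\nu+r_i$ with $z_i^\nu\in\mathbb Z^d$ and $r_i\in\{0,\dots,2^{b_i}-1\}^d$. We may assume that $r_i$ does not depend on $\nu$. By (2.1), a common shift of all scales does not change the norms of the projections. Hence the functions

$$u^\nu:=\sum_i\xi_i\,a_{(b_i,k_i^\nu,\epsilon_i)}=\sum_i\xi_i\,a_{(b_i,r_i,\epsilon_i)}(\cdot-z_i^\nu)$$

satisfy $\|R_{\theta_c}u^\nu\|_{L^2}\to0$ for all $c$.

Next we may assume that each difference $z_i^\nu-z_l^\nu$ is constant or tends to infinity in norm. Collecting the terms with constant differences and renumbering, we obtain

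$$u^\nu=\sum_{i=1}^Nf_i(\cdot-z_i^\nu),\qquad|z_i^\nu-z_l^\nu|\to\infty\quad\text{for }i\ne l,\tag{4.2}$$

where $1\le N\le2s$ and the $f_i$ do not depend on $\nu$. Each $f_i$ is a non-trivial combination of mutually orthogonal functions $a_\lambda$, and so (4.1) applies to it.

Finally, we may assume that each sequence $\theta_c\cdot(z_i^\nu-z_l^\nu)$ is bounded or tends to $\pm\infty$. Let $\mathcal T$ be the set of triples $(c,i,l)$ with $i\ne l$ for which it is bounded. For all $c$ and $i$ there is an $l$ with $(c,i,l)\in\mathcal T$. Otherwise, for large $\nu$, the support of the projection of the $i$-th term in (4.2) would be disjoint from those of the other terms. This would give $\|R_{\theta_c}u^\nu\|_{L^2}\ge\|R_{\theta_c}f_i\|_{L^2}>0$.

Consider now the linear map

$$L\colon(\mathbb R^d)^N\to\mathbb R^{\mathcal T},\qquad L(z_1,\dots,z_N):=\big(\theta_c\cdot(z_i-z_l)\big)_{(c,i,l)\in\mathcal T}.$$

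It is bounded along the sequence $(z_1^\nu,\dots,z_N^\nu)$, which therefore stays at bounded distance from $\ker L$. By (4.2), for large $\nu$ the nearest element of $\ker L$ consists of $N$ distinct points. These points satisfy the assumption of Corollary 3.3. It follows that $m\le(d+1)\log_2N\le(d+1)\log_2(2s)$, a contradiction. ∎

The passage from $\sigma_{2s}>0$ to $\ell^p$-regularization is known for matrices [7, 17]. We include the argument, since $A$ is defined only on $\ell^1(\Lambda)$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1(i), there is $p_0\in(0,1)$, depending on $s$, $\Theta$ and the wavelet, with the following property. If $0<p\le p_0$, $x^\dagger\in X_s$ and $\|Ax^\dagger-y^\delta\|\le\delta$, then the problem*

$$\sum_\lambda|x_\lambda|^p\to\min\qquad\text{subject to }\|Ax-y^\delta\|\le\delta$$

*has a solution, and every solution $x^\delta$ satisfies $\|x^\delta-x^\dagger\|\le6\delta/\sigma_{2s}$. In particular, for exact data, $\ell^p$- and $\ell^0$-minimisation both have the unique solution $x^\dagger$.*

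*Proof.* Each scale contains finitely many elements of $\Lambda$, so by (2.1) the vectors $Ae^\lambda$ tend weakly to zero. Hence $A$ is weak\*-to-weak continuous on $\ell^1(\Lambda)$. A minimising sequence is bounded in $\ell^1$, and existence follows from Fatou's lemma.

Let $v=x^\delta-x^\dagger$, and let $v_1^*\ge v_2^*\ge\dots$ be the moduli of its entries. From $\|x^\delta\|_p\le\|x^\dagger\|_p$ and the subadditivity of $t\mapsto t^p$ we obtain

$$\sum_{i>s}(v_i^*)^p\le\sum_{\lambda\notin\operatorname{supp}x^\dagger}|v_\lambda|^p\le\sum_{\lambda\in\operatorname{supp}x^\dagger}|v_\lambda|^p\le s\,(v_1^*)^p .$$

Thus $(s+1)(v_{2s+1}^*)^p\le s\,(v_1^*)^p$, and

$$\sum_{i>2s}v_i^*\le(v_{2s+1}^*)^{1-p}\,s\,(v_1^*)^p\le\varepsilon_p\,v_1^*,\qquad\varepsilon_p:=s\Big(\frac s{s+1}\Big)^{(1-p)/p}.$$

Choose $p_0$ such that $M\varepsilon_p\le\sigma_{2s}/2$ for $p\le p_0$. As $\sigma_{2s}\le M$, we then also have $\varepsilon_p\le1/2$. Let $h\in X_{2s}$ consist of the $2s$ largest entries of $v$. Since $v_1^*\le\|h\|$, we get $\|v\|\le\frac32\|h\|$ and

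$$2\delta\ge\|Av\|\ge\sigma_{2s}\|h\|-M\varepsilon_p\|h\|\ge\tfrac12\sigma_{2s}\|h\| .$$

This proves the estimate. The uniqueness of the sparsest solution follows from $\sigma_{2s}>0$. ∎

**Remark 4.3.** These results lie far outside the range of a restricted isometry property with a fixed constant. Indeed, for every $\Theta$,

$$\rho_s\ge\sqrt{s/m}\;\sigma_1\ge\sqrt{s/m}\;\sigma_s .$$

To see this, fix $\epsilon\ne0$ and choose $c$ such that $\|R_{\theta_c}\psi^\epsilon\|_{L^2}$ is maximal. This norm is at least $\sigma_1$. As in Example 2.2, there are $k^\nu\in\mathbb Z^d\setminus\{0\}$ with $\theta_c\cdot k^\nu\to0$. For $x^\nu=\sum_{i=1}^se^{(j_\nu,ik^\nu,\epsilon)}$ with $j_\nu$ large, we then have $\|x^\nu\|^2=s$ and $\liminf\|Ax^\nu\|^2\ge s^2\sigma_1^2/m$.

A bound on $\rho_s/\sigma_s$ thus forces $m$ to grow linearly with $s$. For generic $\Theta$ it also follows that $A$ is unbounded with respect to the $\ell^2$-norm, like the operator in [8, Example 4.1].

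## 5. Convex regularization

We now show that the exponent $p$ in Corollary 4.2 cannot be replaced by $1$, and determine the order of the number of planar projections that $\ell^1$-regularization requires.

**Theorem 5.1.** *Let $d=2$ and $\varphi,\psi\in C^1$. There are constants $C_1$ and $C_2$, depending only on the wavelet, such that the following hold.*

(i) *Let $m\ge C_1s$ and $\theta_c=(\cos\vartheta_c,\sin\vartheta_c)$ with $\pi(c-1)/m\le\vartheta_c\le\pi c/m$. Then*

$$\|x-x^\dagger\|\le C_1\|Ax-Ax^\dagger\|\qquad\text{whenever }x^\dagger\in X_s\text{ and }\|x\|_1\le\|x^\dagger\|_1 .$$

(ii) *Let $\Theta$ be arbitrary and $s\ge C_2m$. Then there are $x^\dagger\in X_s$ and $x\in\ell^1(\Lambda)$ with $Ax=Ax^\dagger$ and $\|x\|_1<\|x^\dagger\|_1$.*

*Proof.* The constants $C$, $V$, $\gamma_0$ and $\gamma_1$ below are independent of $s$, $m$ and $\Theta$.

(i) Let $\lambda=(j,k,\epsilon)$ and $\lambda'=(j+b,k',\epsilon')$ with $b\ge0$, and put $z=2^{-b}k'-k$. For $\theta=(\cos\vartheta,\sin\vartheta)$, formula (2.1) gives

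$$G(\vartheta):=\langle R_\theta a_\lambda,R_\theta a_{\lambda'}\rangle=2^{-b/2}\int R_\theta\psi^\epsilon(2^{-b}r+\theta\cdot z)\,R_\theta\psi^{\epsilon'}(r)\,dr .$$

The functions $(\vartheta,r)\mapsto R_\theta\psi^\epsilon(r)$ are continuously differentiable and vanish for $|r|\ge r_0$, say. Hence

$$|G'(\vartheta)|\le C\Big(1+\Big|\frac{d}{d\vartheta}\,\theta\cdot z\Big|\Big)\mathbf 1_{\{|\theta\cdot z|\le2r_0\}} .$$

The interval $[0,\pi]$ splits into at most two intervals on which $\theta\cdot z$ is monotone. The total variation of $G$ on $[0,\pi]$ is therefore bounded by a constant $V$ that does not depend on $\lambda$ and $\lambda'$. Consequently,

$$\Big|\frac1m\sum_cG(\vartheta_c)-\frac1\pi\int_0^\pi G(\vartheta)\,d\vartheta\Big|\le\frac Vm .$$

Let $u=\sum_\lambda v_\lambda a_\lambda$ be a finite sum. By the Fourier slice theorem, $\frac1\pi\int_0^\pi\|R_\theta u\|_{L^2}^2\,d\vartheta$ is a constant multiple of $\int|\hat u(\xi)|^2|\xi|^{-1}d\xi$. By (2.2), it is at least $\gamma_0\|v\|^2$ for some $\gamma_0>0$. We conclude that

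$$\gamma_0\|v\|^2\le\|Av\|^2+\frac Vm\|v\|_1^2 ,$$

and this extends to all $v\in\ell^1(\Lambda)$ by continuity. For $v=x-x^\dagger$, the assumption $\|x\|_1\le\|x^\dagger\|_1$ implies $\|v\|_1\le2\sqrt s\,\|v\|$. If $m\ge8Vs/\gamma_0$, it follows that $\gamma_0\|v\|^2\le2\|Av\|^2$.

(ii) We construct an element of $\ker A$ that has more than half of its $\ell^1$-norm on at most $C_2m$ indices.

Choose a unit vector $\omega$ whose angle with each line $\mathbb R\theta_c$ is at least $\pi/(2m)$. Fix a real Schwartz function $H\neq0$ whose Fourier transform is supported in $\{1\le|\xi_1|\le2,\ |\xi_2|\le1\}$, and let

$$f(z):=H(\omega\cdot z,\ \omega^\perp\!\cdot z/m).$$

The support of $\hat f$ is compact, avoids the origin, and lies within the angle $1/m$ of $\mathbb R\omega$. It therefore misses all lines $\mathbb R\theta_c$, and so

$$f=\theta_c^\perp\cdot\nabla g_c\qquad\text{with Schwartz functions }g_c .\tag{5.1}$$

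For $g\in W^{1,1}(\mathbb R^2)$ and $\lambda=(j,k,\epsilon)$ with arbitrary $j\in\mathbb Z$, $k\in\mathbb Z^2$ and $\epsilon\ne0$, define

$$(Tg)_\lambda:=2^{-j/2}\langle g,\psi_\lambda\rangle=2^{j/2}\int g(z)\,\psi^\epsilon(2^jz-k)\,dz .$$

Then

$$\sum_{k,\epsilon}|(Tg)_{(j,k,\epsilon)}|\le C\,2^{-|j|/2}\|g\|_{W^{1,1}} .\tag{5.2}$$

For $j\le0$ this follows from the bounded overlap of the supports. For $j>0$ one uses in addition $\int\psi^\epsilon=0$ and the Poincaré inequality.

Next, $|\langle f,a_\lambda\rangle|\le C$ for all these $\lambda$. For $j\ge0$ this holds because $f$ is bounded and $\|a_\lambda\|_{L^1}\le C2^{-j/2}$. For $j<0$ we integrate by parts, using that $H$ is the derivative of a Schwartz function in its first variable and that $\|\nabla a_\lambda\|_{L^1}\le C2^{j/2}$. Parseval's identity now yields

$$m\|H\|_{L^2}^2=\|f\|_{L^2}^2=\sum_\lambda(Tf)_\lambda\langle f,a_\lambda\rangle\le C\|Tf\|_1 .$$

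Thus $\|Tf\|_1\ge\gamma_1m$ for some $\gamma_1>0$.

Since $\|f\|_{W^{1,1}}\le Cm$, by (5.2) there is $J$ such that the scales $|j|>J$ contribute at most $\gamma_1m/8$ to $\|Tf\|_1$. Consider the rectangle $\{|\omega\cdot z|\le\varrho,\ |\omega^\perp\!\cdot z|\le\varrho m\}$. The wavelets with $|j|\le J$ whose supports miss it contribute at most

$$C\,2^{J/2}\,m\int_{\mathbb R^2\setminus[-\varrho,\varrho]^2}|H| ,$$

which is at most $\gamma_1m/8$ if $\varrho$ is large. Both $J$ and $\varrho$ are independent of $m$ and $\Theta$. The set $S$ of the remaining indices therefore has at most $C_2m$ elements, and

$$\sum_{\lambda\in S}|(Tf)_\lambda|>\sum_{\lambda\notin S}|(Tf)_\lambda| .\tag{5.3}$$

It remains to localise $f$. The averaging operators

$$\mathcal M_cg(z):=\frac1L\int_0^Lg(z+r\theta_c^\perp)\,dr$$

are commuting contractions of $W^{1,1}$ that satisfy $R_{\theta_c}\mathcal M_c=R_{\theta_c}$. Let $\Pi_L:=\prod_c(\mathrm{Id}-\mathcal M_c)$. By (5.1), $\|\mathcal M_cf\|_{W^{1,1}}\le2\|g_c\|_{W^{1,1}}/L$, and so $\Pi_Lf\to f$ as $L\to\infty$. Choose first $L$ large and then $\tilde f\in C_c^\infty$ close to $f$ in $W^{1,1}$. The function $u:=\Pi_L\tilde f$ has compact support, and $R_{\theta_c}u=0$ for all $c$. By (5.2), it still satisfies (5.3).

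For large $N$, the function $u_N:=2^{3N/2}u(2^N\cdot)$ is supported in the unit ball, so $u_N=\sum_{\lambda\in\Lambda}w_\lambda a_\lambda$ in $L^2$. We have $w_{(j,k,\epsilon)}=(Tu)_{(j-N,k,\epsilon)}$ for $\epsilon\ne0$. The coefficients with $\epsilon=0$ have total modulus at most $C\|u_N\|_{L^1}$, which tends to zero. Hence $w\in\ell^1(\Lambda)$, and for large $N$ more than half of its $\ell^1$-norm lies on a set $S'$ of at most $C_2m$ indices.

The expansion is supported in a fixed ball, on which each $R_{\theta_c}$ is $L^2$-bounded. Therefore $Aw=0$. The assertion follows with $x^\dagger:=w\mathbf 1_{S'}$ and $x:=x^\dagger-w$. ∎

The obstruction in this proof is a long oscillating ridge. If the unknown consists of point sources, there is no such obstruction. For a finite signed measure $\mu$ on $\mathbb R^d$, let $R_\theta\mu$ be its image under $z\mapsto\theta\cdot z$, and let $\|\mu\|$ be its total variation norm. Theorem 3.1 says that the incidence graph of points and hyperplanes is a lossless expander on sets of exponential size. We can therefore adapt the expander argument of [3].

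**Theorem 5.2.** *Let $d\ge2$, let $\Theta$ be generic, and let $m>2(d+1)\log_2(2s)$. If $\mu^\dagger$ is a signed measure consisting of at most $s$ atoms, then every finite signed measure $\mu$ with $\|\mu\|\le\|\mu^\dagger\|$ satisfies*

$$\|\mu-\mu^\dagger\|\le\frac{2}{m-2(d+1)\log_2(2s)}\sum_{c=1}^m\|R_{\theta_c}\mu-R_{\theta_c}\mu^\dagger\| .$$

*In particular, $\mu^\dagger$ is the unique measure of minimal norm with its projections.*

*Proof.* Let $\kappa:=\frac{d+1}2\log_2(2s)$, so that $D(Z)\le\kappa|Z|$ whenever $|Z|\le2s$. Adding a new point $z$ to a set $Z$ increases $D$ by the number of indices $c$ with $\theta_c\cdot z\in\theta_c\cdot Z$.

Starting from the support of $\mu^\dagger$, add points for which this number exceeds $2\kappa$ as long as there are any. After $s$ steps we would have $D(Z)>2\kappa s\ge\kappa|Z|$, which is impossible. Thus the process ends with a set $Z$ of fewer than $2s$ points, and each $z\notin Z$ satisfies $\theta_c\cdot z\in\theta_c\cdot Z$ for at most $2\kappa$ indices $c$.

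Let $\zeta:=\mu-\mu^\dagger$, and let $\zeta'$ and $\zeta''$ be its restrictions to $Z$ and to the complement of $Z$. The assumption $\|\mu\|\le\|\mu^\dagger\|$ gives $\|\zeta''\|\le\|\zeta'\|$. Enumerate $Z=\{z_1,z_2,\dots\}$ so that the numbers $h_i:=|\zeta(\{z_i\})|$ are non-increasing. Let $r_i$ be the number of directions in which $z_i$ has the same projection as an earlier point. Then

$$r_1+\dots+r_n=D(\{z_1,\dots,z_n\})\le\kappa n\qquad\text{for all }n\le|Z|,$$

and summation by parts gives $\sum_ir_ih_i\le\kappa\|\zeta'\|$. On each hyperplane, the modulus of the total mass of $\zeta'$ is at least that of the first atom minus those of the others. Hence

$$\sum_c\|R_{\theta_c}\zeta'\|\ge m\|\zeta'\|-2\sum_ir_ih_i\ge(m-2\kappa)\|\zeta'\| .$$

Restricting $R_{\theta_c}\zeta$ to $\theta_c\cdot Z$ and using the choice of $Z$, we obtain

$$\sum_c\|R_{\theta_c}\zeta\|\ge(m-2\kappa)\|\zeta'\|-2\kappa\|\zeta''\|\ge(m-4\kappa)\|\zeta'\|\ge\frac{m-4\kappa}2\|\zeta\| . \qquad ∎$$

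## 6. Conclusion

For planar tomography with compactly supported $C^1$ wavelets, normalised as in Section 2 and with no finest scale, three requirements on the set $X_s$ lead to three different numbers of projections. Injectivity needs one projection. Well-posedness, and uniformly stable recovery by $\ell^p$-regularization for some $p>0$, need a number of order $\log s$. Recovery by $\ell^1$-regularization needs a number of order $s$. The difference between the well-posedness conditions of [8] and restricted isometry is thus exponential in a standard inverse problem. The logarithmic threshold holds in every dimension and without smoothness of the wavelets, with a leading constant between $d-1$ and $d+1$.

We have not estimated $\sigma_{2s}$ from below in the logarithmic regime, and we do not provide an efficient algorithm for the non-convex problem. It remains open whether $O(\log s)$ projections can give a stability constant that grows only polynomially with $s$.
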